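# Sharp noise thresholds for dynamic angular synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic angular synchronization, $n$ angles evolve over $T$ time points and their pairwise offsets are observed in noise. The only assumption on the evolution is a bound $S_T$ on its quadratic variation. We determine how much Gaussian noise can be tolerated in the worst case over this class, as $n\to\infty$. A spectral method achieves nontrivial recovery when $\sigma^2<n\,\kappa(S_T/nT)$, for an explicit function $\kappa$. For small $S_T/nT$, this threshold is asymptotic to $\frac{6\pi}{5\sqrt5}\,n^{3/2}(T/S_T)^{1/2}$. At larger noise, all polynomial estimators of degree at most $n^{1/9}$ fail. We also determine the threshold for unrestricted estimators, as a variational formula over stationary processes. The two thresholds coincide for rough signals, as they do in the static problem. For all sufficiently smooth classes, their ratio is bounded away from one. Smoothness thus creates a statistical–computational gap, in the low-degree sense.

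## 1 Introduction

Group synchronization asks for unknown elements of a group, given corrupted values of their pairwise ratios. It is a standard model for aligning clocks, sensors and images [20]. If the elements change slowly and are measured repeatedly, data from nearby times can be pooled. Recovery may then be possible even though each snapshot is useless by itself. This paper determines exactly how far such pooling can go for the group $\mathrm{SO}(2)$.

### 1.1 Angular synchronization

In the static problem one observes $g_i^*\overline{g_j^*}+\sigma W_{ij}$, where $|g_i^*|=1$ and the $W_{ij}$ are standard complex Gaussians. The leading eigenvector of the data correlates with $g^*$ when $\sigma^2<n$, and no estimator does so when $\sigma^2>n$ [17, 24]. Unlimited computation therefore does not move the threshold. For $\sigma^2=o(n)$, the exact minimax risk is also known [9].

### 1.2 Dynamic angular synchronization

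Araya, Cucuringu and Tyagi [1] introduced the version in which independent measurements of $g^*(1),\dots,g^*(T)$ are available, and
$$\sum_{k=1}^{T-1}\|g^*(k+1)-g^*(k)\|_2^2\le S_T. \tag{1.1}$$
They proved that the noise may then grow with $T$. Their bound for estimating the matrices $g^*(k)g^*(k)^{\mathsf H}$ [1, Theorem 1] is nontrivial when $\sigma^2\lesssim (nT/S_T)^{1/2}$. This leaves two questions. What is the largest noise level that (1.1) allows? Can an efficient algorithm reach it?

Put $s=S_T/(nT)$, and define
$$\kappa(s)=\min\Big\{\tfrac1{2\pi}\!\int_{-\pi}^{\pi}\! f^2\;:\;f\ge0,\ \ \tfrac1{2\pi}\!\int_{-\pi}^{\pi}\! f=1,\ \ \tfrac1{2\pi}\!\int_{-\pi}^{\pi}(2-2\cos\omega)f\le s\Big\}. \tag{1.2}$$

**Main contributions.**

- *An explicit algorithmic threshold* (Theorem 1). One spectral method achieves nontrivial recovery for every signal obeying (1.1) when $\sigma^2<n\kappa(s)$. As $s\to0$,
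$$n\kappa(s)\sim\frac{6\pi}{5\sqrt5}\;n^{3/2}\sqrt{T/S_T},$$
which exceeds the range above by a factor of order $n$. The guarantee extends to the Outliers model, including sparse and disconnected measurement graphs.

- *A matching low-degree lower bound* (Theorem 2). When $\sigma^2>n\kappa(s)$, polynomials of degree $n^{1/9}$ do no better asymptotically than the zero estimator.

- *The exact statistical threshold* (Theorem 3). For unrestricted estimators, the transition occurs at $\sigma^2=n\kappa_{\rm stat}(s)$, given by a variational formula. The formula holds for every continuous local smoothness constraint.

- *A gap caused by smoothness* (Theorem 4). We have $\kappa_{\rm stat}(s)=\kappa(s)$ for $s\ge3/2$. For all $s\le 2/5$, however, $\kappa_{\rm stat}(s)\ge(1+c_0)\kappa(s)$ with an absolute constant $c_0>0$. If the angular velocities are smooth instead of the angles, the ratio of the thresholds is unbounded (Corollary 1).

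The gap has a short explanation. The hardest signals for the spectral method have the minimizer of (1.2) as their power spectrum, and for small $s$ this minimizer has narrow support. A unit-modulus signal with such a spectrum must rotate at constant speed. Such signals have so little entropy that exhaustive search finds them.

### 1.3 Related work

**Dynamic models.** Constraint (1.1) was used for translation synchronization in [2]. Both [1] and [2] prove non-asymptotic error bounds, rather than thresholds. Thresholds for block models with Markovian labels are studied in [5, 10]. There the law of the evolution is specified, whereas here the signal is arbitrary.

**Multi-view spiked matrices.** The closest work is by Yang, Sen and Lu [23]. They find the spectral threshold for a fixed number of views whose spikes have a known, positive definite Gram matrix. They also show that there is no gap for several priors, including Markovian ones. Two views are treated in [6], and Bayesian mutual information formulas appear in [18, 22]. Our matrix has the linearized message-passing form used in [23]. In our setting the Gram matrix is unknown and adversarial, and the number of pooled views may diverge.

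**Gaps in synchronization.** Gaps are known when several harmonics of each offset are observed [13, 16, 17]. Here each snapshot contains only one harmonic.

**Tools.** Problem (1.2) is the circular version of an extremal problem of Hodges–Lehmann [12] and Epanechnikov [8]. We use sharp matrix concentration [3, 4], a Fock space computation in the spirit of [15], the cumulant method of [19, 21], and the interpolation arguments of [7, 14].

### 1.4 Paper structure

Section 2 defines the models and the estimators. Sections 3.1–3.4 treat the four contributions in order, and Section 4 lists open questions. Some proofs are placed in the appendices.

## 2 Problem setup and algorithms

### 2.1 Notation

Let $\mathbb T$ be the unit circle and $\mathbb D$ the closed unit disc in $\mathbb C$. We write $\langle x,y\rangle=x^{\mathsf H}y$, and $\circ$ for the entrywise product. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We set $\oint f=\frac1{2\pi}\int_{-\pi}^\pi f$ and $\ell(\omega)=2-2\cos\omega$. Positive constants $c,C$ may change between occurrences, and $\asymp$ means equality up to such constants. Spaces of probability laws carry the weak topology.

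### 2.2 Problem setup

The signal is $g^*(k)\in\mathbb T^n$ for $k\in[T]$, and $G^*(k)=g^*(k)g^*(k)^{\mathsf H}$. We observe independent Hermitian matrices $A(k)$, with zero diagonal and independent entries above the diagonal. The two noise models are those of [1].

**Additive Gaussian noise (AGN) model.** Here $A_{ij}(k)=G^*_{ij}(k)+\sigma W_{ij}(k)$ with $W_{ij}(k)\sim C\mathcal N(0,1)$. We set $\alpha=1$.

**Outliers model.** The entry $A_{ij}(k)$ equals $G^*_{ij}(k)$ with probability $(1-\eta)p$. It is uniform on $\mathbb T$ with probability $\eta p$, and zero otherwise. We set $\alpha=(1-\eta)p$ and $\sigma^2=p-\alpha^2$.

In both models, the signal-to-noise ratio of one snapshot is $\gamma=n\alpha^2/\sigma^2$. With $x(k)=g^*(k)/\sqrt n$,
$$Y(k):=\frac{A(k)}{\sigma\sqrt n}=\sqrt\gamma\,\Big(x(k)x(k)^{\mathsf H}-\frac1nI\Big)+Z(k),$$
where the off-diagonal entries of $Z(k)$ are centered and have variance $1/n$.

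**Smoothness assumption.** For $s\in(0,2)$, let $\mathcal G(s)$ be the set of signals that obey (1.1) with $S_T=snT$ and are anchored by $g_1^*(k)=1$. Independent uniform phases correspond to $s=2$.

**Weak recovery.** The risk of an estimator $\widehat G$ is
$$\mathcal R(\widehat G,g^*)=\frac1{n^2T}\sum_{k=1}^T\mathbb E\|\widehat G(k)-G^*(k)\|_F^2 .$$
The zero estimator has risk $1$. Weak recovery is *possible* if the minimax risk over the class has upper limit below $1$. It is *impossible* if the minimax risk tends to $1$.

To prove that it is possible, it suffices to find vectors with $\|\widehat x(k)\|\le1$ such that, for every signal in the class,
$$\frac1T\sum_{k=1}^T\mathbb E|\langle\widehat x(k),x(k)\rangle|^2\ge c. \tag{2.1}$$
Indeed, $\widehat G(k)=cn\,\widehat x(k)\widehat x(k)^{\mathsf H}$ then has risk at most $1-c^2$.

### 2.3 Smoothness constrained estimators

For $\beta>0$, let $\phi=(1-\beta\ell)_+$ and $f=\phi/\oint\phi$. Let $[-a,a]\subseteq[-\pi,\pi]$ be their support. The following lemma is proved in Appendix A.

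**Lemma 1 (Least favourable spectrum).** *The map $\beta\mapsto s=\oint\ell f$ is a decreasing bijection from $(0,\infty)$ onto $(0,2)$. The following hold with absolute constants.*

1. *The function $f$ solves (1.2), and $\kappa(s)=(1-\beta s)^2/\oint\phi^2$.*
2. *We have $1-\beta s\asymp1$, $\ s\le a^2$, and $\kappa(s)\asymp f(0)\asymp a^{-1}\asymp s^{-1/2}$.*
3. *If $f'\ge0$, $\oint f'\ge1-\varepsilon$ and $\oint\ell f'\le s$, where $\varepsilon\geq 0$, then $\oint f'^2\ge(1-C\varepsilon)\kappa(s)+\oint(f'-f)^2$.*
4. *For $0\le\varepsilon\le1/2$, we have $\kappa((1-\varepsilon)s)\le(1+C\varepsilon)\kappa(s)$.*

**Remark 1.** Direct integration gives $\kappa(s)=1+(2-s)^2/2$ for $s\ge1$. For $s\le 1$ it gives
$$s=2-\frac{a-\sin a\cos a}{\sin a-a\cos a},\qquad \kappa(s)=\frac{\pi\,[a(1+2\cos^2a)-3\sin a\cos a]}{2(\sin a-a\cos a)^2}.$$
Hence $\sqrt s\,\kappa(s)\to\kappa_0:=6\pi/(5\sqrt5)$ as $s\to0$. Moreover, $a<\pi/2$ exactly when $s<2-\pi/2\approx0.429$.

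Both estimators work on *windows* $\{k+1,\dots,k+m\}\subseteq[T]$. We draw a uniform residue modulo $m$ and use the windows whose index $k$ has that residue. Each window is thus used with probability $1/m$. At uncovered times the output is zero.

#### 2.3.1 Filtered spectral method

Let $L_m$ be the Laplacian of the cycle on $m$ vertices, and let $N_m^2=\frac1m\sum_{j=1}^m\phi(2\pi j/m)^2$. Taking the positive part spectrally, define
$$H=\frac{1-\varepsilon}{N_m}\,(I-\beta L_m)_+ .$$
This matrix is real, circulant and positive semidefinite, and $\sum_uH_{tu}^2=(1-\varepsilon)^2$ for every $t$. Let $h$ be its diagonal entry and $\tau$ its rank. Write $H=V^\top V$, where $V\in\mathbb R^{\tau\times m}$ has columns $v_t$.

**Algorithm 1.** The parameters are $\varepsilon\in(0,1/2)$ and $M$, and the window length is $m=\lceil M/\sqrt s\rceil$. On each window used:

1. Form the matrix $B=\sum_{t=1}^m v_tv_t^\top\otimes\big(Y(k+t)-hI\big)$.
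2. Compute a unit eigenvector $u$ for its largest eigenvalue.
3. Output $\widehat x(k+t)=h^{-1/2}(v_t^\top\otimes I)u$ for $t\in[m]$.

Since $\|v_t\|^2=h$, the outputs have norm at most one.

#### 2.3.2 Sampling from a universal posterior

The second estimator is for the AGN model and is not efficient. Fill the diagonal of $A(k)$ with independent $\mathcal N(1,\sigma^2)$ variables. This gives the equivalent data $\widehat A(k)=G^*(k)+\sigma\widehat W(k)$, where $\widehat W(k)$ has density proportional to $e^{-\|\widehat W\|_F^2/2}$. Number the times in a window from $1$ to $m$. For $\xi\in\mathbb D^{n\times m}$ with columns $\xi(t)$, the log-likelihood ratio against pure noise is
$$\mathcal H(\xi)=\frac\gamma n\sum_{t=1}^m\Big(\xi(t)^{\mathsf H}\widehat A(t)\xi(t)-\frac12\|\xi(t)\|^4\Big).$$

**Algorithm 2.** The parameters are $m$ and a finite set $\mathcal N$ of laws on $\mathbb D^m$. Let $\Pi_{\mathcal N}=|\mathcal N|^{-1}\sum_{\nu\in\mathcal N}\nu^{\otimes n}$. On each window used, sample $\xi$ from the law proportional to $e^{\mathcal H}d\Pi_{\mathcal N}$, and output the vectors $\xi(t)/\sqrt n$.

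## 3 Analysis

### 3.1 Recovery in polynomial time

Throughout this subsection, $n\to\infty$ and $s\in(0,2)$ may depend on $n$. We assume
$$T\sqrt s\to\infty,\qquad\gamma\kappa(s)\to\vartheta\in(1,\infty),\qquad\text{and, in the Outliers model,}\quad\frac{np}{\sqrt s\,\log^4n}\to\infty. \tag{3.1}$$
The functions $\phi$ and $\phi^2$ have total variation at most $2$, so their Riemann sums have error at most $2/m$. For a large fixed $M$, Lemma 1 therefore gives
$$N_m^2=(1+O(1/M))\oint\phi^2,\qquad h\asymp\sqrt\gamma\asymp s^{1/4},\qquad\|H\|\asymp s^{-1/4},\qquad\tau\le CM. \tag{3.2}$$

Fix a window, abbreviate $x_t=x(k+t)$, and set
$$P=\sqrt\gamma\sum_tv_tv_t^\top\otimes x_tx_t^{\mathsf H},\qquad X=\sum_tv_tv_t^\top\otimes Z(k+t),\qquad Q=\mathbb EX^2=\Big(1-\frac1n\Big)h\,VV^\top\otimes I.$$
By (3.2), $\|Q\|\le C$ and
$$\|B-(P+X-Q)\|=(\sqrt\gamma+h)\|H\|/n=O(1/n). \tag{3.3}$$

**Lemma 2 (Signal strength).** *If $\varepsilon$ and $1/M$ are small enough in terms of $\vartheta$, the following holds for large $n$. For every $g^*\in\mathcal G(s)$, at least $\varepsilon T/3$ windows satisfy $\|P\|\ge1+\varepsilon$.*

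*Proof.* The Gram matrix of the vectors $v_t\otimes x_t$ is $(H_{tu}\langle x_t,x_u\rangle)_{t,u}$, and its norm is $\|P\|/\sqrt\gamma$. We test it on $w_t=\sqrt{2/m}\sin(\pi t/m)$. This unit vector satisfies $w_m=0$ and $w^\top L_mw\le\pi^2/m^2$. We also have $H\succeq(1-\varepsilon)(I-\beta L_m)/N_m$ and, with indices taken cyclically,
$$\|w_{t+1}x_{t+1}-w_tx_t\|^2=(w_{t+1}-w_t)^2+w_tw_{t+1}\|x_{t+1}-x_t\|^2 .$$
It follows that
$$\|P\|\ge\frac{(1-\varepsilon)\sqrt\gamma}{N_m}\Big(1-\beta s_k-\frac{\beta\pi^2}{m^2}\Big),\qquad s_k:=\sum_{t<m}w_tw_{t+1}\|x_{t+1}-x_t\|^2 .$$
Since $\sum_tw_tw_{t+1}\le1$, constraint (1.1) gives $\sum_ks_k\le sT$. Hence at least $T-m-T/(1+\varepsilon)\ge\varepsilon T/3$ windows have $s_k\le(1+\varepsilon)s$. On these windows, Lemma 1 and (3.2) give
$$\|P\|\ge\sqrt{\gamma\kappa(s)}\,(1-C\varepsilon-C/M)\ge1+\varepsilon.\qquad\square$$

We next use the following result, which combines [3, Corollary 2.3] and [4, Corollary 2.6]. Let $X$ be a centered $N\times N$ Hermitian random matrix. Suppose it is either Gaussian, in which case put $\bar R=0$, or a sum of independent centered Hermitian matrices of norm at most $\bar R$. Put
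$$\bar\sigma^2=\|\mathbb EX^2\|,\qquad\bar v^2=\sup_{\|U\|_F=1}\mathbb E|\operatorname{Tr}(UX)|^2 .$$
Write the Gaussian matrix with the same covariance as $\sum_jz_jX_j$, with Hermitian $X_j$ and independent $z_j\sim\mathcal N(0,1)$. Let $l_j$ be the creation operators on the full Fock space, with vacuum $\Omega$, and set $\mathsf C=\sum_jX_j\otimes l_j$. Then for any deterministic Hermitian $X_0$, with probability $1-O(1/N)$,
$$\big|\lambda_{\max}(X_0+X)-\lambda_{\max}(X_0\otimes1+\mathsf C+\mathsf C^*)\big|\le C\Big(\sqrt{\bar v\bar\sigma}\log^{3/4}N+\bar v\log^{1/2}N+(\bar R\bar\sigma^2\log^2N)^{1/3}+\bar R\log N\Big). \tag{3.4}$$

**Lemma 3 (Outlier eigenvector).** *There is $c_1=c_1(\varepsilon)>0$ such that if $\|P\|\ge1+\varepsilon$, then $u^{\mathsf H}Pu\ge c_1$ with probability $1-o(1)$. This is uniform in the signal and the window.*

*Proof.* We first check that the error in (3.4) is $o(1)$. Here $N=\tau n$ and $\bar\sigma^2=\|Q\|\le C$. Put $U_t=(v_t^\top\otimes I)U(v_t\otimes I)$. The Gram matrix of the matrices $v_tv_t^\top$ is $H\circ H$, whose row sums are below one. Thus
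$$\mathbb E|\operatorname{Tr}(UX)|^2\le\frac2n\sum_t\|U_t\|_F^2\le\frac2n\|U\|_F^2,$$
so $\bar v^2\le2/n$. In the Outliers model, $\gamma=O(1)$ implies $\sigma^2\sim p$. We may take $\bar R=2h/(\sigma\sqrt n)$, which is $o(\log^{-2}n)$ by (3.1).

We now study the operators in (3.4), omitting the factors $\otimes1$. Since $l_i^*l_j=\delta_{ij}$, we have $\mathsf C^*\mathsf C=Q$. Therefore
$$\mathsf C+\mathsf C^*-Q=1-(1-\mathsf C)^*(1-\mathsf C)\preceq1. \tag{3.5}$$

Let $y$ be a unit top eigenvector of $P$, and put $y_j=\mathsf C^j(y\otimes\Omega)$. Then $\|y_j\|^2=y^{\mathsf H}\mathcal S^j(I)y$, where $\mathcal S(U)=\mathbb E[XUX]$. We have $\mathcal S(I)=Q$. The identity $v_t^\top VV^\top v_t=(1-\varepsilon)^2$ gives $\mathcal S(Q)=(1-\frac1n)(1-\varepsilon)^2Q$. Hence $\|y_j\|^2\le\|Q\|(1-\varepsilon)^{2j-2}$ for $j\ge1$.

The vectors $y_j$ have distinct Fock degrees, so $\zeta=\sum_{j\ge0}y_j$ converges and $\|\zeta\|^2\le1+\|Q\|/\varepsilon$. It satisfies $(1-\mathsf C)\zeta=y_0$. The operator $P$ is positive and preserves degrees, so $\langle\zeta,P\zeta\rangle\ge\|P\|$. By (3.5),
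$$\lambda_{\max}(P+\mathsf C+\mathsf C^*-Q)\ge1+\frac{\|P\|-1}{\|\zeta\|^2}\ge1+2c_1 .$$

Apply (3.4) with $X_0=P-Q$ and with $X_0=-Q$, and use (3.3). With probability $1-o(1)$,
$$u^{\mathsf H}Pu\ge\lambda_{\max}(B)-\lambda_{\max}(X-Q)-o(1)\ge2c_1-o(1).\qquad\square$$

**Theorem 1 (Main result: recovery in polynomial time).** *Assume (3.1), in either noise model. There are $\varepsilon,M,c>0$, depending only on $\vartheta$, such that for large $n$ Algorithm 1 satisfies (2.1) for every $g^*\in\mathcal G(s)$.*

*Proof.* We have $u^{\mathsf H}Pu=\sqrt\gamma\,h\sum_t|\langle\widehat x(k+t),x_t\rangle|^2$, and $\sqrt\gamma\,h\le CM/m$ by (3.2). By Lemma 3, each window from Lemma 2 contributes at least $cm$ to the sum in (2.1) when it is used. There are at least $\varepsilon T/3$ such windows, and each is used with probability $1/m$. $\square$

**Remark 2.** In the Outliers model, one may take $s=n^{-2}$, $1-\eta=\log^{-3}n$ and $p\asymp n^{-2}\log^6n$. A snapshot then has only $O(\log^6n)$ edges on average, and almost all of them are outliers. We make no claim of optimality for this model. The rest of the paper concerns the AGN model.

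### 3.2 A matching low-degree lower bound

An estimator has *degree at most $d$* if its entries are polynomials of degree at most $d$ in the real and imaginary parts of the data. A process $\xi$ is *$m$-dependent* if $(\xi(t))_{t\le k}$ and $(\xi(t))_{t>k+m}$ are independent for every $k$.

**Proposition 1.** *Fix $\varepsilon>0$ and $M\ge1$. Let $g_1^*\equiv1$, and let $g_2^*,\dots,g_n^*$ be independent copies of an $m$-dependent $\mathbb T$-valued process $\xi$, where $m\geq 1$. Assume that the law of $\xi$ is invariant under multiplication by constant phases. Put $K(t,u)=\mathbb E\,\xi(t)\overline{\xi(u)}$, and suppose that*
$$\sup_t\sum_u|K(t,u)|^2\le\kappa',\qquad\gamma\kappa'\le1-\varepsilon,\qquad m\le M\kappa'.$$
*Then every estimator of degree at most $n^{1/9}$ has Bayes risk at least $1-O(1/n)$.*

*Proof.* We use [19, Fact 1.1, Theorem 2.2 and Section 2.5]. Suppose a real vector $X$ is observed in standard Gaussian noise, and $\chi$ is a real function of $X$. Then every polynomial estimator of $\chi$ of degree at most $d_0$ has mean squared error at least
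$$\mathbb E\chi^2-\sum_{d\le d_0}\frac1{d!}\sum_{j_1,\dots,j_d}\operatorname{cum}(\chi,X_{j_1},\dots,X_{j_d})^2,$$
where $\operatorname{cum}$ denotes the joint cumulant.

For a directed edge with a time label, $e=(i,j,t)$ with $i\ne j$, put $\chi_e=G^*_{ij}(t)$. Fix $e_0=(i_0,i_1,t_0)$ with $i_0,i_1\ne1$. Such entries make up a fraction $1-O(1/n)$ of all entries. We apply the bound to the real and imaginary parts of $\chi_{e_0}$. The change of coordinates from $\sqrt2(\operatorname{Re}\chi_e,\operatorname{Im}\chi_e)$ to $(\chi_e,\overline{\chi_e})$ is unitary. It therefore suffices to show that
$$\Sigma:=\sum_{d\le n^{1/9}}\frac{(\gamma/n)^d}{d!}\sum_{e_1,\dots,e_d}|\operatorname{cum}(\chi_{e_0},\dots,\chi_{e_d})|^2=O(1/n).$$

*Reduction to closed walks.* Consider a nonzero cumulant. By independence, its multigraph is connected. By phase invariance, in-degree equals out-degree at every vertex other than $1$, and hence also at $1$. So there is an Euler circuit starting with $e_0$. We may thus drop the factor $1/d!$ and sum only over closed walks $e_j=(i_j,i_{j+1},t_j)$, with $i_{d+1}=i_0$ and $d\ge1$.

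Let $q$ count the positions $j\in\{2,\dots,d\}$ with $i_j\in\{1,i_0,\dots,i_{j-1}\}$. For given $q$, there are at most $(d+1)^{2q}n^{d-1-q}$ vertex sequences. Call a position $j\in\{0,\dots,d\}$ *simple* if $i_j\ne1$ and $i_j$ occurs at no other position. At most $2q$ positions are not simple.

*Bounding one cumulant.* Expand the cumulant as a sum over partitions of the edges. If $j$ is simple, a partition that separates $e_{j-1}$ from $e_j$ (cyclically) contributes zero. In every other partition, the vertex $i_j$ contributes the factor $K(t_j,t_{j-1})$.

The surviving partitions are therefore partitions of at most $\max(1,2q)$ arcs of the circuit. A partition with $b$ blocks has a coefficient of modulus $(b-1)!$, and the remaining moments have modulus at most one. With the convention $0^0=1$, this gives
$$|\operatorname{cum}(\chi_{e_0},\dots,\chi_{e_d})|\le(2q)^{2q}\prod_{j\ge1\text{ simple}}|K(t_j,t_{j-1})|.$$

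*Summing over times.* By $m$-dependence, the cumulant vanishes unless $|t_j-t_0|\le dm$ for all $j$. Sum its square over $t_d,\dots,t_1$, in this order. A simple position gives at most $\kappa'$, and any other position gives at most $2dm+1\le3dM\kappa'$. Thus
$$\Sigma\le\frac1n\sum_{1\le d\le n^{1/9}}(\gamma\kappa')^d\sum_{q\ge0}\Big(\frac{(d+1)^2(2d)^4(3dM)^2}{n}\Big)^q\le\frac2{\varepsilon n}$$
for large $n$. $\square$

**Theorem 2 (Main result: failure of low-degree estimators).** *Let $n\to\infty$, with $T$ and $s\in(0,2)$ depending arbitrarily on $n$. Suppose that $\limsup\gamma\kappa(s)<1$. There is a prior under which $g^*\in\mathcal G(s)$ with probability at least $1-e^{-cn}$, and under which every estimator of degree at most $n^{1/9}$ has Bayes risk at least $1-O(1/n)$.*

*Proof.* Let $f$ solve (1.2) for $(1-\varepsilon)s$, and put $\rho(u)=\oint fe^{\mathrm i\omega u}$. Let $b=\lceil M/\sqrt s\rceil$. For each $j\in\mathbb Z$, draw the following independently:

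- a hop time, uniform on the integers in $[jb,(j+1)b)$;
- a frequency $\omega_j$, with density $f/2\pi$;
- an angle $\zeta_j$, uniform on $[-\pi,\pi]$.

Let $J(t)$ be the index of the last hop at or before $t$. Take $\xi(0)$ independent and uniform on $\mathbb T$, and for $t\ge0$ set
$$\xi(t+1)=\xi(t)\exp\big(\mathrm i\omega_{J(t)}+\mathrm i\zeta_{\lfloor t/b\rfloor}/b\big).$$
This law is invariant under constant phases.

*Smoothness.* We have $|\xi(t+1)-\xi(t)|\le\ell(\omega_{J(t)})^{1/2}+\pi/b$. For large $M$, the squared increment is at most $Cs$ and has mean at most $(1-\varepsilon/2)s$. Hoeffding's inequality over the nodes gives (1.1) with probability at least $1-e^{-cn}$.

*Dependence.* Before time $(j+1)b$, the process depends only on $\xi(0)$ and on variables of index at most $j$. From time $(j+2)b$ onward, its increments depend only on variables of larger index, other than $\zeta_{j+1}$. The value $\xi((j+2)b)$ contains the independent uniform factor $e^{\mathrm i\zeta_{j+1}}$. So the process is $2b$-dependent.

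*Correlations.* Let $0<u\le2b$. The hops cut the $u$ increments after time $t$ into at most four pieces, of lengths $u_i$. Given the hops and the $\zeta_j$, the correlation of $\xi(t+u)$ and $\xi(t)$ has modulus $\prod_i|\rho(u_i)|$. There is more than one piece with probability at most $u/b$, and the longest piece has length at least $u/4$. Since $f$ is unimodal, $|\rho(v)|\le f(0)/(\pi v)$. Consequently
$$|K(t+u,t)|\le|\rho(u)|+\frac{4f(0)}{\pi b}\le|\rho(u)|+\frac CM .$$
Correlations at lags above $2b$ vanish. By Parseval's identity and Lemma 1, we may take $\kappa'=(1+C\varepsilon+CM^{-1/2})\kappa(s)$. Choose $\varepsilon$ small and then $M$ large. Since $2b\le CM\kappa'$, Proposition 1 applies. $\square$

**Remark 3.** For $T$ polynomial in $n$, bounds of this type are standard evidence of computational hardness [19, 21]. They are not a proof that all polynomial-time algorithms fail.

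### 3.3 The statistical threshold

Let $\xi$ have law $\nu$ on $\mathbb D^m$, and let $r\in[0,\infty)^m$. Consider the channel $y_t=\sqrt{r_t}\,\xi(t)+z_t$, with independent $z_t\sim C\mathcal N(0,1)$. Define
$$D_\nu(r)=\operatorname{KL}(y\,\|\,z)=\sum_tr_t\,\mathbb E|\xi(t)|^2-I(\xi;y),$$
where $I$ is mutual information. For a stationary law $\mu$ on $\mathbb D^{\mathbb Z}$, with marginals $\mu_m$ on $m$ consecutive times, set
$$\Psi(\mu)=\sup_{m\ge1,\ r>0}\frac{2D_{\mu_m}(r\mathbf 1)}{mr^2}.$$

We will use several elementary facts. The function $D_\nu(r)$ is convex in $\nu$, and it is nondecreasing in $r$ by data processing. It is jointly continuous by dominated convergence, because the log-likelihood ratio is $O(1+\|y\|)$ for bounded $r$. Since the reference law is a product, $D_{\mu_{jm}}(r\mathbf1)\ge jD_{\mu_m}(r\mathbf1)$.

**Lemma 4.** *Let $\xi$ have a stationary law $\mu$ on $\mathbb D^{\mathbb Z}$.*

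1. *For every $r\in[0,\infty)^m$, we have $D_{\mu_m}(r)\le\frac12\Psi(\mu)\|r\|^2$.*
2. *We have $\Psi(\mu)\ge\sum_{u\in\mathbb Z}|\mathbb E\,\xi(u)\overline{\xi(0)}|^2$.*
3. *Suppose that $\mathbb E|\xi(0)|^2\ge3/4$. Suppose also that a function $\widehat\xi$ of $(\xi(t))_{t\in[m]}$, taking at most $N\ge2$ values, satisfies $\sum_{t\le m}\mathbb E|\xi(t)-\widehat\xi(t)|^2\le m/4$. Then $\Psi(\mu)\ge m/(8\log N)$.*

*Proof.* (1) Regard $D$ as a shift-invariant function of finitely supported profiles $r$ on $\mathbb Z$. We first show that it is supermodular:
$$D(r)+D(r')\le D(r\vee r')+D(r\wedge r').$$
Let $y^0,y^1,y^2$ be conditionally independent observations with profiles $r\wedge r'$, $(r-r')_+$ and $(r'-r)_+$. Signal-to-noise ratios add when observations are combined. The claim thus reduces to $I(\xi;y^2\mid y^0,y^1)\le I(\xi;y^2\mid y^0)$, which follows from conditional independence.

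Take $N\ge m$ consecutive shifts of $r$. Sort them pointwise by repeatedly replacing two profiles with their maximum and minimum. This does not decrease the sum of their values of $D$. Each sorted profile is supported in an interval of length $N+m$. The $j$-th profile is bounded by the $j$-th largest entry $r_{(j)}$ of $r$, and it vanishes for $j>m$. Hence
$$ND(r)\le\sum_{j\le m}D_{\mu_{N+m}}(r_{(j)}\mathbf1)\le\tfrac12(N+m)\Psi(\mu)\|r\|^2 .$$
Now let $N\to\infty$.

(2) Let $K=\mathbb E\xi\xi^{\mathsf H}$ on a window of length $m$. Gaussians maximize entropy, so $I(\xi;y)\le\log\det(I+rK)$. Thus $D_{\mu_m}(r\mathbf1)\ge\frac12r^2\operatorname{Tr}K^2-O(r^3)$. Let $r\to0$ and then $m\to\infty$.

(3) We have $I(\xi;y)\le\log N+I(\xi;y\mid\widehat\xi)\le\log N+rm/4$. So $D_{\mu_m}(r\mathbf1)\ge rm/2-\log N$. Take $r=4(\log N)/m$. $\square$

Consider one window, with data $\widehat A(t)=g(t)g(t)^{\mathsf H}+\sigma\widehat W(t)$ and $g\in\mathbb D^{n\times m}$. For a prior $\Pi$, define
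$$F(\Pi,g)=\mathbb E_{\widehat W}\log\int e^{\mathcal H}d\Pi,\qquad F(\Pi)=\mathbb E_{g\sim\Pi}F(\Pi,g).$$
Then $F(\Pi)$ is the divergence of the data from pure noise. Define also
$$\Phi(\nu)=\max_{r\ge0}\Big\{D_\nu(r\mathbf1)-\frac{mr^2}{2\gamma}\Big\}.$$
The function $\Phi$ is convex and continuous, and $0\le\Phi\le\gamma m/2$. The next lemma adapts [7, 14] and is proved in Appendix B.

**Lemma 5.** *Fix $m$ and $\gamma$.*

1. *For every law $\nu$ on $\mathbb D^m$, we have $F(\nu^{\otimes n})\ge n\Phi(\nu)$.*
2. *For every law $\nu$ on $\mathbb T^m$,*
$$F\big(\delta_{\mathbf1}\otimes\nu^{\otimes(n-1)}\big)\le n\sup_{r\in[0,\infty)^m}\Big\{D_\nu(r)-\frac{\|r\|^2}{2\gamma}\Big\}+O\big(\sqrt{n\log n}\big).$$

To each $g\in\mathbb D^{n\times T}$ we attach a stationary law $\mu_g$. It is obtained by choosing a row uniformly, extending it periodically, and applying a uniform shift.

**Proposition 2.** *Fix $\gamma$. Let $\mathcal K$ be a compact set of stationary laws on $\mathbb D^{\mathbb Z}$ on which $\gamma\Psi>1$. There are a neighbourhood $\mathcal U$ of $\mathcal K$, a constant $c>0$ and parameters for Algorithm 2 with the following property for large $n$ and $T$. If $\widehat A(k)=G(k)+\sigma\widehat W(k)$, where $G(k)\succeq g(k)g(k)^{\mathsf H}$ and $\mu_g\in\mathcal U$, then*
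$$\frac1{nT}\sum_k\mathbb E\,\widehat x(k)^{\mathsf H}G(k)\widehat x(k)\ge c.$$

*Proof.* The open sets $\{\mu:\Phi(\mu_m)>0\}$ cover $\mathcal K$, and they grow when $m$ is replaced by a multiple. By compactness, there are $m$ and $\delta>0$ such that $\mathcal U=\{\mu:\Phi(\mu_m)>5\delta\}$ contains $\mathcal K$.

Let $\nu_k$ be the empirical law of the rows of $g$ on the $k$-th cyclic window. The average of the $\nu_k$ is $(\mu_g)_m$. By convexity of $\Phi$ and the bound $\Phi\le\gamma m/2$, at least $2\delta T/(\gamma m)-m$ windows inside $[T]$ satisfy $\Phi(\nu_k)\ge4\delta$. Fix such a window, and restrict $g$ to it.

Equip the laws on $\mathbb D^m$ with the Wasserstein distance for the $\ell_1$ cost. Let $\mathcal N$ be a finite $\varepsilon$-net. Choose $\varepsilon\le\delta/(8\gamma)$ so small that $\Phi$ varies by at most $\delta/2$ over distance $\varepsilon$. Let $\nu\in\mathcal N$ be within $\varepsilon$ of $\nu_k$.

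The map $g\mapsto F(\nu^{\otimes n},g)$ is invariant under permutations of the rows. It is $2\gamma$-Lipschitz in the entrywise $\ell_1$ norm. Matching the rows of $g$ optimally with an i.i.d. sample from $\nu$ gives
$$F(\nu^{\otimes n},g)\ge F(\nu^{\otimes n})-2\gamma n(\varepsilon+o(1)).$$
By Lemma 5(1), $F(\Pi_{\mathcal N},g)\ge F(\nu^{\otimes n},g)-\log|\mathcal N|\ge3\delta n$ for large $n$.

Replacing $g(t)g(t)^{\mathsf H}$ by $G(t)$ can only increase $\mathcal H$. Also, $\log\int e^{\mathcal H}d\Pi_{\mathcal N}$ is a $\sqrt{\gamma mn}$-Lipschitz function of the noise. By Gaussian concentration, $\int e^{\mathcal H}d\Pi_{\mathcal N}\ge e^{2\delta n}$ with probability $1-o(1)$.

On the other hand, $\mathbb Ee^{\mathcal H(\xi)}=e^{E(\xi)}$, where $E(\xi)=\frac\gamma n\sum_t\xi(t)^{\mathsf H}G(t)\xi(t)$. So the part of the integral over $\{E\le\delta n\}$ has mean at most $e^{\delta n}$. By Markov's inequality, the sample drawn by Algorithm 2 satisfies $E(\xi)>\delta n$ with probability $1-o(1)$. Summing over these windows proves the claim, since all other terms are nonnegative. $\square$

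We can now treat a general local constraint. Let $\Gamma:\mathbb T^{d+1}\to[0,\infty)$ be continuous, with $\Gamma(1,\dots,1)=0$. Let $\mathcal G_\Gamma(s)$ be the set of anchored signals with
$$\sum_{i\le n}\ \sum_{k\le T-d}\Gamma\big(g_i^*(k),\dots,g_i^*(k+d)\big)\le snT.$$
Let $\mathcal M_\Gamma(s)$ be the compact set of stationary laws on $\mathbb T^{\mathbb Z}$ with $\mathbb E\,\Gamma(\xi(0),\dots,\xi(d))\le s$. The class $\mathcal G(s)$ corresponds to $\Gamma(z_0,z_1)=|z_1-z_0|^2$.

**Theorem 3 (Main result: statistical threshold).** *Fix $\Gamma$ and $s,\gamma>0$, and let $n,T\to\infty$ at any rates. Put*
$$\kappa_{\rm stat}(s)=\inf_{\mu\in\mathcal M_\Gamma(s)}\Psi(\mu).$$
*Weak recovery over $\mathcal G_\Gamma(s)$ is possible if $\gamma\kappa_{\rm stat}(s)>1$, and impossible if $\gamma\kappa_{\rm stat}(s)<1$.*

*Proof.* For the first claim, apply Proposition 2 with $\mathcal K=\mathcal M_\Gamma(s)$. Every $g^*\in\mathcal G_\Gamma(s)$ has $\mu_{g^*}\in\mathcal M_\Gamma(s+C/T)$. These compact sets decrease to $\mathcal K$, so they eventually lie in $\mathcal U$. This gives (2.1).

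For the second claim, choose $\mu\in\mathcal M_\Gamma(s)$ and $\gamma'>\gamma$ with $\gamma'\Psi(\mu)<1$. Fix $\varepsilon>0$. Fill the first $\lfloor(1-\varepsilon)T/m\rfloor$ disjoint windows with independent draws from $\Pi=\delta_{\mathbf1}\otimes\mu_m^{\otimes(n-1)}$. Set all remaining entries to $1$. The expected cost of a row is at most $(1-\varepsilon)sT+CT/m$. For a large fixed $m$, Hoeffding's inequality shows that $g^*\in\mathcal G_\Gamma(s)$ with probability $1-o(1)$.

By Lemmas 4(1) and 5(2), $F(\Pi)=o(n)$ at signal-to-noise ratio $\gamma'$. The I-MMSE identity, recalled in Appendix B, gives
$$\frac{d}{d\gamma}F(\Pi)=\frac1{2n}\sum_{t\le m}\mathbb E\big\|\mathbb E[G^*(t)\mid\widehat A]\big\|_F^2 .$$
The right side is nondecreasing in $\gamma$, so it is $o(n)$ at $\gamma<\gamma'$. Hence the minimum mean squared error for $G^*(t)$ is $n^2-o(n^2)$ on every filled window.

Projecting an estimator onto the Frobenius ball of radius $n$ does not increase its risk, and makes the normalized loss at most $4$. The event $g^*\notin\mathcal G_\Gamma(s)$ is therefore negligible. The minimax risk is at least $1-\varepsilon-o(1)$, and $\varepsilon$ is arbitrary. $\square$

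### 3.4 Smoothness creates a gap

We return to constraint (1.1). The first ingredient is a classical property of band-limited functions.

**Lemma 6 (Rigidity).** *Let $\xi$ be a stationary $\mathbb T$-valued process whose spectral measure is supported in $[-a,a]$, with $a<\pi/2$. Then almost surely $\xi$ is a pure tone, that is, $\xi(t)=\xi(0)e^{\mathrm i\omega t}$ for some random $\omega$.*

*Proof.* Choose $a<a'<\pi/2$. Let $\chi$ be smooth and even, equal to $1$ on $[-a,a]$, and supported in $[-a',a']$. Define
$$\varphi(z)=\oint\chi(\omega)e^{\mathrm i\omega z},\qquad\Xi(z)=\sum_{t\in\mathbb Z}\xi(t)\varphi(z-t).$$
Since $|\varphi(z)|\le Ce^{a'|\operatorname{Im}z|}/(1+|z|^2)$, the function $\Xi$ is entire and $|\Xi(z)|\le Ce^{a'|\operatorname{Im}z|}$. On the integers, $\Xi$ is the process $\xi$ filtered with transfer function $\chi$. So $\Xi=\xi$ on $\mathbb Z$ almost surely.

The entire function $\Xi(z)\overline{\Xi(\bar z)}-1$ vanishes on $\mathbb Z$ and has exponential type at most $2a'<\pi$. By Carlson's theorem, such a function is identically zero. Thus $\Xi$ has no zeros. By Hadamard's factorization theorem, it is the exponential of an affine function. $\square$

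For later use, note that the pure tones on $m$ consecutive times can be covered by $Cm$ sup-norm balls of radius $1/16$. It suffices to discretize the initial phase and the frequency.

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. If $0<s\le2/5$, and a stationary law $\mu$ on $\mathbb D^{\mathbb Z}$ satisfies*
$$\mathbb E|\xi(1)-\xi(0)|^2\le s,\qquad\mathbb E|\xi(0)|^2\ge1-c_0, \tag{3.6}$$
*then $\Psi(\mu)\ge(1+c_0)\kappa(s)$.*

*Proof.* Otherwise there are counterexamples $(s_j,\mu^j)$ for constants $c_j\to0$. Let $f_j,a_j,\kappa_j$ be the quantities that Lemma 1 associates with $s_j$.

*The processes are nearly band-limited.* By Lemma 4(2), $\mu^j$ has a spectral density $f_j'$ with $\oint f_j'^2\le(1+c_j)\kappa_j$. It also satisfies $1-c_j\le\oint f_j'\le1$ and $\oint\ell f_j'\le s_j$. Lemma 1(3) gives $\oint(f_j'-f_j)^2\le Cc_j\kappa_j$. By Cauchy–Schwarz, the masses of $f_j'$ and $f_j$ on $[-a_j,a_j]$ differ by at most $C\sqrt{c_ja_j\kappa_j}=o(1)$. So the mass of $f_j'$ outside this interval tends to zero.

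*A rescaled limit is a pure tone.* Let $b_j=\max\{1,\lfloor1/(8a_j)\rfloor\}$, and let $a_*<\pi/2$ be the value of $a$ at $s=2/5$. By Lemma 1(2),
$$b_ja_j\le a_*,\qquad(b_j-1)\sqrt{s_j}\le1/8,\qquad b_j\ge c\kappa_j .$$
Along a subsequence, the laws of $(\xi(b_jt))_{t\in\mathbb Z}$ under $\mu^j$ converge. Their covariances converge, and so do their spectral measures. The limit is stationary and $\mathbb T$-valued, with spectrum in $[-a_*,a_*]$. By Lemma 6, it is a pure tone.

*Pure tones are easy to recover.* Fix $M$, and cover the pure tones of length $M$ by $CM$ balls as above. For large $j$, the sup-norm distance from $(\xi(b_jt))_{0\le t<M}$ to the nearest centre has $L^2$ norm at most $1/8$. Repeat each entry of that centre $b_j$ times, and call the result $\widehat\xi$. For $0\le t<Mb_j$,
$$\big(\mathbb E|\xi(t)-\widehat\xi(t)|^2\big)^{1/2}\le\tfrac18+(b_j-1)\sqrt{s_j}\le\tfrac14 .$$
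Lemma 4(3) now gives
$$\Psi(\mu^j)\ge\frac{Mb_j}{8\log(CM)}\ge\frac{cM}{\log(CM)}\,\kappa_j .$$
For large $M$, this contradicts $\Psi(\mu^j)<(1+c_j)\kappa_j$. $\square$

**Theorem 4 (Main result: the gap).** *Consider constraint (1.1), and let $c_0$ be as in Proposition 3.*

1. *For every $s\in(0,2/5]$, we have $\kappa_{\rm stat}(s)\ge(1+c_0)\kappa(s)$.*
2. *Let $n\to\infty$ with $s\to0$ and $T\sqrt s\to\infty$. If $\gamma\kappa(s)$ converges to a limit $\vartheta>1/(1+c_0)$, then weak recovery is possible.*
3. *For every $s\in(0,2)$, we have $\kappa(s)\le\kappa_{\rm stat}(s)\le C\kappa(s)$. For $s\ge3/2$, we have $\kappa_{\rm stat}(s)=\kappa(s)$.*

Part 1 is immediate from Proposition 3. Parts 2 and 3 are proved in Appendix C.

**Remark 4.** Suppose that $s\le2/5$ is fixed or tends to zero, and that $T\sqrt s\to\infty$. If $\sigma^2/(n\kappa(s))$ tends to a number in $(1,1+c_0)$, then weak recovery is possible, while estimators of degree $n^{1/9}$ fail. This includes classes with $S_T=o(T)$, which are those emphasized in [1].

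Our last result concerns oscillators whose frequencies are unknown and drift slowly, as for clocks with skew. It is also proved in Appendix C.

**Corollary 1 (An unbounded gap).** *Let $\Gamma(z_0,z_1,z_2)=|z_2\overline{z_1}-z_1\overline{z_0}|^2$, and fix $s\in(0,1/2)$ and $\gamma$. For $\gamma>1$, the leading eigenvectors of the individual snapshots achieve weak recovery. For $\gamma<1$, there is a prior on $\mathcal G_\Gamma(s)$ under which every estimator of degree at most $n^{1/9}$ has risk at least $1-O(1/n)$. In contrast,*
$$\kappa_{\rm stat}(s)\ge\frac{c\,s^{-1/4}}{\log(1/s)}.$$

## 4 Concluding remarks

We have located the low-degree and the statistical noise thresholds of dynamic angular synchronization. The first is explicit and is attained by a spectral method. The second allows strictly more noise whenever the signals are smooth enough.

Three questions remain open. The constant $c_0$ comes from a compactness argument, and we do not know its value. We have not determined where the gap closes between $s=2/5$ and $s=3/2$. Finally, Lemma 6 is specific to the circle, and it would be interesting to know whether a gap occurs for $\mathrm{SO}(d)$ with $d\ge3$.

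## A Proof of Lemma 1

Fix $\beta$ and put $s=\oint\ell f$. On $[-\pi,\pi]$ we have $4\omega^2/\pi^2\le\ell(\omega)\le\omega^2$. So $\phi\ge1/2$ for $|\omega|\le(2+2\beta)^{-1/2}$, and $\phi=0$ for $|\omega|\ge\pi/(2\sqrt\beta)$. Hence
$$\oint\phi\asymp\oint\phi^2\asymp a\asymp(1+\beta)^{-1/2},\qquad s\asymp a^2,\qquad s\le a^2 .$$
Moreover, $\oint\phi^2=\oint\phi(1-\beta\ell)=(1-\beta s)\oint\phi$. This gives $1-\beta s\asymp1$ and
$$\oint f^2=\frac{1-\beta s}{\oint\phi}=\frac{(1-\beta s)^2}{\oint\phi^2}.$$

For $f'$ as in part 3, the inequality $\phi\ge1-\beta\ell$ gives
$$\oint ff'\ge\frac{1-\varepsilon-\beta s}{\oint\phi}\ge(1-C\varepsilon)\oint f^2 .$$
Now expand $\oint f'^2=\oint(f'-f)^2+2\oint ff'-\oint f^2$. The case $\varepsilon=0$ shows that $f$ is the unique solution of (1.2). Parts 1–3 follow.

Distinct values of $\beta$ give distinct functions $f$, so uniqueness makes $\beta\mapsto s$ injective. This map is continuous, with limits $2$ and $0$ at the two ends. It is therefore a decreasing bijection.

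Finally, $\kappa$ is convex, being the value of a convex program. Thus $\kappa((1-\varepsilon)s)\le(1-2\varepsilon)\kappa(s)+2\varepsilon\kappa(s/2)$, and part 4 follows from part 2. $\square$

## B Proof of Lemma 5

Write $R_t(\xi,\xi')=\langle\xi(t),\xi'(t)\rangle/n$.

**Part 1.** We use the I-MMSE identity [11] in the following form. Suppose one group of observations equals $\sqrt u\,X$ plus real standard Gaussian noise. Then the derivative in $u$ of the divergence from pure noise is
$$\tfrac12\mathbb E\|\mathbb E[X\mid\text{data}]\|^2=\tfrac12\mathbb E\langle X,X'\rangle,$$
where $X'$ is a posterior sample.

Let $g\sim\nu^{\otimes n}$. For $u\in[0,1]$, observe the matrices at signal-to-noise ratio $u\gamma$. Observe also each $g_i(t)$ through the scalar channel with parameter $(1-u)r$. The divergence equals $nD_\nu(r\mathbf1)$ at $u=0$ and $F(\nu^{\otimes n})$ at $u=1$. Its derivative is
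$$n\sum_t\mathbb E\Big[\frac\gamma2|R_t(g',g)|^2-r\operatorname{Re}R_t(g',g)\Big]\ge-\frac{nmr^2}{2\gamma},$$
where $g'$ is a posterior sample. Integrate over $u$ and optimize over $r$.

**Part 2.** Let $\Pi=\delta_{\mathbf1}\otimes\nu^{\otimes(n-1)}$, and condition on $g$. For $\xi$ with unit-modulus entries,
$$\mathcal H(\xi)=U(\xi)+\gamma n\sum_t\big(|R_t(\xi,g)|^2-\tfrac12\big),$$
where $U$ is a centered Gaussian field with covariance $\gamma n\sum_t|R_t(\xi,\xi')|^2$.

Partition $\mathbb D^m$ into at most $(Cn)^m$ cells, of diameter at most $n^{-1/2}$ in each coordinate. Choose a point $q$ in each cell. Let $\mathcal Z_q$ be the part of $\int e^{\mathcal H}d\Pi$ on which $(R_t(\xi,g))_t$ lies in that cell. When $\mathcal Z_q>0$, its logarithm is $\sqrt{\gamma mn}$-Lipschitz in the noise. Gaussian concentration therefore gives
$$F(\Pi,g)\le\max_q\mathbb E_{\widehat W}\log\mathcal Z_q+O(\sqrt{n\log n}). \tag{B.1}$$

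Fix $q$ and put $r_t=\gamma|q_t|$. On its cell,
$$|R_t(\xi,g)|^2\le2\operatorname{Re}\big(\overline{q_t}R_t(\xi,g)\big)-|q_t|^2+1/n.$$
Insert this bound in $\mathcal Z_q$, and then drop the restriction to the cell.

Next compare $U$ with $U'(\xi)=2\operatorname{Re}\sum_{i,t}\sqrt{r_t}\,\overline{\xi_i(t)}z_{it}$, where the $z_{it}$ are independent $C\mathcal N(0,1)$. The difference of their covariances is
$$\Delta(\xi,\xi')=\gamma n\sum_t\Big(\big|R_t(\xi,\xi')-|q_t|\big|^2-|q_t|^2\Big).$$
Interpolate along $\sqrt u\,U+\sqrt{1-u}\,U'$. By Gaussian integration by parts, the derivative of the expected log-integral is an average of $\frac12(\Delta(\xi,\xi)-\Delta(\xi,\xi'))$. This is at most $\frac12\gamma n\sum_t(1-|q_t|)^2$.

With $U'$ in place of $U$, the integral factorizes over the rows, and the anchored row contributes $O(1)$. Since $\frac12(1-|q_t|)^2-\frac12-|q_t|^2=-|q_t|-\frac12|q_t|^2$, we obtain
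$$\mathbb E_{\widehat W}\log\mathcal Z_q\le\sum_{i=2}^n\psi_q(g_i)-\frac{n\|r\|^2}{2\gamma}+O(1). \tag{B.2}$$
Here $\psi_q(g_i)=\mathbb E_z\log\Lambda(y')$, where $y_t'=\sqrt{r_t}\,e^{-\mathrm i\arg q_t}g_i(t)+z_{it}$ and
$$\Lambda(y)=\int\exp\Big(\sum_t\big[2\sqrt{r_t}\operatorname{Re}(\overline{\xi(t)}y_t)-r_t\big]\Big)d\nu(\xi).$$

The function $\Lambda$ is a probability density relative to the law of $z$. Gibbs' inequality and rotation invariance of the noise give $\mathbb E\psi_q(g_i)\le\operatorname{KL}(y'\|z)=D_\nu(r)$. The functions $\psi_q$ are uniformly bounded. By Hoeffding's inequality, the expected maximum over $q$ of the centered sums in (B.2) is $O(\sqrt{n\log n})$. Averaging (B.1) over $g$ completes the proof. $\square$

## C Proofs of Theorem 4 and Corollary 1

**Theorem 4, part 2.** By Remark 1, we can fix $s'\le\min\{c_0,2/5\}$ and $\gamma'<\vartheta\sqrt{s'}/\kappa_0$ such that $\gamma'(1+c_0)\kappa(s')>1$. Let $b=\lfloor\sqrt{s'/s}\rfloor$. Average the matrices $\widehat A(k)$ over $T'=\lfloor T/b\rfloor$ consecutive bins of length $b$, noting that $T'\to\infty$.

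The averaged data have signal-to-noise ratio $b\gamma\to\vartheta\sqrt{s'}/\kappa_0$. Add independent noise to make this ratio exactly $\gamma'$. Let $G(j)$ and $g(j)$ be the averages of $G^*(k)$ and $g^*(k)$ over bin $j$. Then $G(j)\succeq g(j)g(j)^{\mathsf H}$.

The difference $g(j+1)-g(j)$ is the bin average of $g^*(k+b)-g^*(k)$. The quantity $n-\|g(j)\|^2$ is the variance of $g^*$ within the bin. Jensen's inequality and Cauchy–Schwarz thus give
$$\sum_j\|g(j+1)-g(j)\|^2\le bS_T,\qquad\sum_j\big(n-\|g(j)\|^2\big)\le bS_T,$$
and $bS_T\le(s'+o(1))nT'$.

Let $\mathcal K$ be the compact set defined by (3.6) with $s'$ in place of $s$. Then $\mu_g$ eventually lies in any given neighbourhood of $\mathcal K$, uniformly in $g^*$. By Proposition 3, $\gamma'\Psi>1$ on $\mathcal K$, so Proposition 2 applies. Using its output for bin $j$ at every time in that bin gives (2.1).

**Theorem 4, part 3: the two inequalities.** Lemma 4(2) and Parseval's identity give $\kappa_{\rm stat}\ge\kappa$.

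For the upper bound, let $b=\lceil\pi/\sqrt s\rceil$. Place independent uniform phases at the multiples of $b$, and join them at constant speed along shortest arcs. After a uniform shift, this process has a law $\mu\in\mathcal M_\Gamma(s)$.

By convexity, it suffices to bound $D$ for each fixed shift. If $\xi,\xi'$ are independent copies on a window, Jensen's inequality gives $D(r\mathbf1)\le\log\mathbb Ee^{2r\operatorname{Re}\langle\xi,\xi'\rangle}$. The inner product splits into at most $m/b+2$ block sums. These are centered and bounded by $b$, and those of equal parity are independent. Cauchy–Schwarz and Hoeffding's lemma give $D(r\mathbf1)\le4r^2b^2(m/b+2)$. Passing to large multiples of $m$ yields $\Psi(\mu)\le8b\le C\kappa(s)$.

**Theorem 4, part 3: equality for $s\ge3/2$.** Put $\rho=1-s/2\le1/4$, so that $\kappa(s)=1+2\rho^2$. Take i.i.d. Bernoulli variables $B_t$ with $\mathbb P(B_t=1,B_{t+1}=0)=\rho$, and link $t$ to $t+1$ on this event. Adjacent links exclude each other, and pairwise non-adjacent links are independent. So any $j$ specified links are all present with probability at most $\rho^j$. Give each linked pair and each unlinked time an independent uniform phase. The resulting law $\mu$ belongs to $\mathcal M_\Gamma(s)$.

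Let $\xi,\xi'$ be independent copies, and put $\chi(t)=\xi(t)\overline{\xi'(t)}$. Condition on both sets of links. Then $\chi$ takes independent uniform values on the clusters formed by the common links, because each new cluster introduces a fresh phase.

For a uniform phase $\omega\in\mathbb T$, we have $\mathbb Ee^{2\operatorname{Re}(\bar v\omega)}=\sum_j|v|^{2j}/(j!)^2\le e^{|v|^2}$. For a pair, put $w_t=|v_t|^2+|v_{t+1}|^2$. Since $2^j\le(j+1)!$, the corresponding factor is at most
$$\sum_j\frac{(2w_t)^j}{(j!)^2}\le(1+w_t)e^{w_t}.$$
Expanding the product over common links gives, for $v\in\mathbb C^m$,
$$\mathbb Ee^{2\operatorname{Re}\langle v,\chi\rangle}\le e^{\|v\|^2}\prod_{t<m}(1+\rho^2w_t)\le e^{\kappa(s)\|v\|^2}.$$

Now let $\gamma\kappa(s)<1$, and let $g,g'$ be independent with law $\mu_m^{\otimes n}$. Use the identity $e^{\|v\|^2}=\mathbb Ee^{2\operatorname{Re}\langle z,v\rangle}$ for $z\sim C\mathcal N(0,I_m)$. Bounding the divergence by the logarithm of the second moment, we get
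$$F(\mu_m^{\otimes n})\le\log\mathbb E\exp\Big(\frac\gamma n\sum_t|\langle g'(t),g(t)\rangle|^2\Big)\le\log\mathbb Ee^{\gamma\kappa(s)\|z\|^2}<\infty .$$
This bound does not depend on $n$. Lemma 5(1) then forces $\Phi(\mu_m)=0$ for every $m$, which means that $\Psi(\mu)\le1/\gamma$. Let $\gamma\uparrow1/\kappa(s)$. $\square$

**Corollary 1.** The claim for $\gamma>1$ is the static spiked Wigner result. The squared overlap of the leading eigenvector converges to $1-1/\gamma$; see, for example, [3, Theorem 3.1].

For $\gamma<1$, cut time into blocks of length $b=\lceil8/s\rceil$. On each block, give each node $i\ge2$ an independent pure tone with uniform phase and uniform frequency. Each block boundary costs at most $8$ per node, so the signal lies in $\mathcal G_\Gamma(s)$. The process is $b$-dependent and has $K(t,u)=\delta_{tu}$. Proposition 1 applies with $\kappa'=1$.

Finally, let $\mu\in\mathcal M_\Gamma(s)$ and $u_t=\xi(t+1)\overline{\xi(t)}$. Then $\|u_t-u_0\|_{L^2}\le t\sqrt s$, and hence
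$$\|\xi(t)-\xi(0)u_0^{\,t}\|_{L^2}\le t^2\sqrt s/2\le1/8\qquad\text{for }0\le t<m:=\lceil s^{-1/4}/2\rceil .$$
Quantize the window by the nearest centre, in Euclidean distance, in the cover of the pure tones by $Cm$ balls. The mean squared error per time point is at most $(1/8+1/16)^2<1/4$. Lemma 4(3) gives $\Psi(\mu)\ge m/(8\log(Cm))$, which is the stated bound. $\square$
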